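# THE CONVEX CALIBRATION DIMENSION OF THE MEANS OF PRECISION AND RECALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $s$ labels, instance-wise precision has a calibrated convex surrogate with $s$ outputs, while the harmonic mean of precision and recall needs $\Theta(s^2)$. We ask which ways of averaging the two incur the quadratic cost, and answer the question for all weighted power means $((P^q+bR^q)/(1+b))^{1/q}$, of which $F_\beta$ is the case $q=-1$, $b=\beta^2$.

For every strictly increasing convex mean, and so for $1\le q<\infty$, the convex calibration dimension is exactly $s$, although for $q>1$ the score matrix has the same rank $s^2-s+2$ as $F_\beta$. With equal weights and $q<1$, the dimension is $\Theta(s)$ at $q=0,\frac12,\frac13,\dots$ and $\Theta(s^2)$ at every other exponent, including $-\infty$. For $0<q<1$ with $1/q$ not an integer there is a sharp threshold in the weight: the dimension is $\Theta(s^2)$ for $b<b^*(q)$ and $O(s\log^2 s)$ for $b\ge b^*(q)$. For $q\le\sqrt2-1$ the threshold is $2/((1+q)q^q)$. The family contains a loss matrix of dimension exactly $s$ whose transpose has dimension $\Theta(s^2)$.

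## 1. Introduction

**The objects.** Outcomes $A$ and reports $B$ are subsets of $[s]=\{1,\dots,s\}$. A *mean* is a continuous, nondecreasing, positively homogeneous function $M$ on $[0,\infty)^2$ with $M(1,1)=1$. It combines precision and recall into the score
$$
S(A,B)=M\Big(\frac{|A\cap B|}{|B|},\frac{|A\cap B|}{|A|}\Big)\qquad(A,B\ne\emptyset).
$$
As in [1, 2], $S(\emptyset,\emptyset)=1$, and $S(A,B)=0$ if exactly one of the sets is empty. The loss matrix has entries $\ell(A,B)=1-S(A,B)$. We denote it by $L_s^{q,b}$ when $M$ is the power mean
$$
M_{q,b}(x,y)=\Big(\frac{x^q+by^q}{1+b}\Big)^{1/q},\qquad b>0 .
$$
At $q=0$ this means $x^{1/(1+b)}y^{b/(1+b)}$, and at $q=-\infty$ it means $\min(x,y)$.

The finite exponents give all homogeneous quasi-arithmetic means [13]. At $b=1$ the exponents $-\infty,-1,0,1$ give the Braun-Blanquet, Dice ($F_1$), Ochiai (cosine) and Kulczyński coefficients; Wu, Chen and Han [14] arrange association measures on this scale. We omit $q=+\infty$, where the report $[s]$ scores 1 against every nonempty outcome.

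A convex surrogate consists of a convex set $\mathcal C\subseteq\mathbb R^d$, convex functions $\psi_A:\mathcal C\to\mathbb R_+$, and a link $\mathrm{pred}$ from $\mathcal C$ to the reports. It is *calibrated* if, for every distribution $p$ on the outcomes,
$$
\inf\{p^{\mathsf T}\psi(u):\mathrm{pred}(u)\text{ is not Bayes-optimal at }p\}>\inf_{u\in\mathcal C}p^{\mathsf T}\psi(u).
$$
The least possible $d$ is the convex calibration dimension $\mathrm{CCdim}$ of Ramaswamy and Agarwal [3].

**Earlier work and what it leaves open.** Calibrated surrogates of dimension $s^2+1$ for the F-measure appear in [4, 5]. Zhang [2] proved that $\mathrm{CCdim}=\Theta(s^2)$ for $F_1$. Our starting point is [1], which shows that the $F_\beta$ score matrix has rank $s^2-s+2$ for every $\beta$, that precision and recall have rank $s+1$, and that precision has $\mathrm{CCdim}\le s$. That paper also notes that $b\mapsto1/b$ transposes the matrix, and that its three-label lower bound is not invariant under this change.

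So the two ingredients are cheap, and one average of them is expensive. *Which averages of precision and recall are expensive?* We know of no work on this question. Rank gives a linear upper bound when $q=0$ or $1/q$ is a positive integer. At every other exponent the rank is $s^2-s+2$ (Proposition 2.2), so it cannot distinguish the remaining cases.

**What is proved here.** For fixed $(q,b)$ the answer is as follows.

| exponent | weight | $\mathrm{CCdim}(L_s^{q,b})$ |
|---|---|---|
| $q=0$ or $1\le q<\infty$ | any | exactly $s$ |
| $q=\frac12,\frac13,\dots$ | any | $\Theta(s)$ |
| $0<q<1$ | $b\ge2^q/q$ | exactly $s$ |
| $0<q<1$ | $b\ge b^*(q)$ | between $s$ and $O(s\log^2s)$ |
| $0<q<1$, $1/q\notin\mathbb N$ | $b<b^*(q)$ | $\Theta(s^2)$ |
| $-\infty\le q<0$ | any | $\Theta(s^2)$ |

- *Convex means* (Section 3). An explicit polyhedral surrogate has dimension $s$ and a linear regret bound. No calibrated convex surrogate has smaller dimension.
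- *The threshold* (Section 4). One differential inequality with two free coefficients decides between the regimes. It defines $b^*(q)$, which always exceeds 1.
- *The quadratic side* (Section 5). When the inequality has no solution, we build a distribution at which linearly many labels tie at each of linearly many report sizes.
- *The near-linear side* (Section 6). When it has a solution, the labels of an optimal report are separated from the others by an inverse-polynomial gap. A convex surrogate can then select one candidate of each size and learn their exact scores.

Several tools are borrowed. Relaxing a supermodular function divided by cardinality through its Lovász extension [7] is the standard approach to densest-subset problems [8, 9]. Our polyhedral surrogate is an embedding in the sense of [10]. It differs from the Lovász hinge of Yu and Blaschko, which is inconsistent unless its set function is modular [11]. Bach [12] uses Lovász extensions for a different set-prediction problem. The passage from exchange ties to a quadratic bound follows Zhang [2]. His witness has one fixed core of labels, whereas in Theorem 5.1 the core grows with the report. None of the proofs below is machine-checked.

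## 2. Preliminaries

**Scores by label.** Put $\varphi(r)=M(1,r)$ and $K(k,l)=\varphi(l/k)/l$. For nonempty sets, $S(A,B)=|A\cap B|\,K(|A|,|B|)$. For a nonnegative measure $p$ on the outcomes write $S_p(B)=\sum_Ap_AS(A,B)$. Then $S_p(\emptyset)=p_\emptyset$, and for $|B|=l\ge1$,
$$
S_p(B)=\frac1l\sum_{j\in B}h_j(l),\qquad h_j(l)=\sum_{A\ni j}p_A\,\varphi(l/|A|). \tag{1}
$$
For $F_1$ this is the decomposition of [6]. The optimal reports are the maximisers of $S_p$. Scaling $p$ does not change them, so we leave witnesses unnormalised.

**The two general bounds.** By [3, Theorem 12], $\mathrm{CCdim}$ is at most the affine dimension of the loss columns, and hence at most $\operatorname{rank}S$. By [3, Theorem 16], in the form given in [1, Proposition 2.1], every distribution $p$ satisfies
$$
\mathrm{CCdim}\ \ge\ \operatorname{affdim}\{S(\cdot,B)|_{\operatorname{supp}p}:B\text{ optimal at }p\}. \tag{2}
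$$

**Rank and ties.** Call $q$ *generic* if $q=-\infty$, or if $q$ is real and nonzero and $1/q$ is not a positive integer.

**Lemma 2.1.** *For generic $q$, every principal submatrix of $(K(k,l))_{k,l\in[s]}$ is nonsingular.*

*Proof.* At $q=-\infty$, $K(k,l)=\min(1/k,1/l)$ is the Gram matrix of the linearly independent indicators of the intervals $[0,1/k]$.

Otherwise $K(k,l)$ is a constant multiple of $(l^{-q}+bk^{-q})^{1/q}$, and we use a classical fact (compare [15]). If $a\notin\{0,1,2,\dots\}$ and $y_1,\dots,y_n>0$ are distinct, then a nontrivial sum $\sum_jc_j(x+y_j)^a$ has fewer than $n$ positive zeros.

This is clear for $n=1$. Suppose the sum has $n$ positive zeros. Divide it by $(x+y_n)^a$ and apply Rolle's theorem. Then $\sum_{j<n}c_j(y_n-y_j)(x+y_j)^{a-1}$ has $n-1$ positive zeros. By induction $c_j=0$ for $j<n$, and then $c_n=0$. ∎

For $z\in\mathbb R^s$ write $z(A)=\sum_{j\in A}z_j$. If $1\le k\le s-1$, the values of $z(A)$ on the $k$-sets determine $z$ [2, Lemma 4.1].

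**Proposition 2.2.** *For every mean, $\operatorname{rank}S\le s^2-s+2$. Equality holds for $M_{q,b}$ with $q$ generic. If $q=1/m$ for a positive integer $m$, then $\operatorname{rank}S\le(m+1)s+1$.*

*Proof.* The empty outcome contributes 1 to the rank. The rows with $|A|=k$ span the functions $B\mapsto K(k,|B|)z(B)$ on nonempty $B$, where $z$ is arbitrary for $1\le k<s$ and constant for $k=s$.

Split $z$ into a constant vector and a vector of sum zero. The first part gives functions of $|B|$. The second gives functions that have mean zero on each cardinality layer and vanish at $[s]$. Hence
$$
\operatorname{rank}S=1+\operatorname{rank}K_{[s]\times[s]}+(s-1)\operatorname{rank}K_{[s-1]\times[s-1]} .
$$
Lemma 2.1 gives the generic case. At $q=1/m$ the binomial theorem gives $\operatorname{rank}K\le m+1$. ∎

**Lemma 2.3.** *Let $q$ be generic, let $p$ have full support, and let $G\subseteq[s]$ and $\Lambda\subseteq[s-1]$. Suppose that for each $l\in\Lambda$ there is a set $C_l$, disjoint from $G$ and with $0<l-|C_l|<|G|$, such that every $l$-set $B$ with $C_l\subseteq B\subseteq C_l\cup G$ is optimal. Then $\mathrm{CCdim}(L_s^{q,b})\ge(|G|-1)|\Lambda|$.*

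*Proof.* Exchange two labels of $G$ in an optimal report. This shows that the differences of optimal columns span all the functions $A\mapsto K(|A|,l)z(A)$, where $l\in\Lambda$ and $z$ is supported on $G$ with sum zero.

Suppose $\sum_{l\in\Lambda}K(|A|,l)z_l(A)=0$ for all nonempty $A$. Then $\sum_lK(k,l)z_l=0$ for every $k\in\Lambda$, so every $z_l$ is zero by Lemma 2.1. The span therefore has dimension at least $(|G|-1)|\Lambda|$, and (2) applies. ∎

## 3. Convex means

A set function $F$ is *supermodular* if
$$
F(C\cup\{i,j\})+F(C)\ge F(C\cup\{i\})+F(C\cup\{j\})
$$
for all distinct $i,j\notin C$. It is *submodular* if $-F$ is supermodular. Concave functions of the cardinality are submodular.

For $u\in\mathbb R^s$, let $u_{(1)}\ge\dots\ge u_{(s)}$ be its sorted coordinates and let $B_l$ index the first $l$ of them. If $F(\emptyset)=F([s])=0$, the Lovász extension of $F$ is
$$
\widehat F(u)=\sum_{l=1}^{s-1}(u_{(l)}-u_{(l+1)})F(B_l).
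$$
It is convex when $F$ is submodular [7].

**Proposition 3.1.** *Suppose there are $\gamma\in(0,1]$ and $c\le\min_{A\ne\emptyset}S(A,[s])$ such that $B\mapsto|B|^\gamma(S(A,B)-c)$ is supermodular for every nonempty $A$. Then there is a calibrated polyhedral surrogate of dimension $s$. At every $p$, the regret of the linked report is at most $s+1$ times the surrogate regret.*

*Proof.* Let $N(B)=|B|^\gamma$ for $B\ne[s]$, and let $N([s])=0$. This is a concave function of $|B|$. Therefore
$$
\mathcal C=\Big\{(u,y)\in\mathbb R^s\times\mathbb R:\ \sum_ju_j=0,\ \ y\ge0,\ \ \widehat N(u)+y\le1\Big\}
$$
is a convex subset of an $s$-dimensional space. Each of its points defines a probability distribution on $s+1$ reports:
$$
\lambda_\emptyset=y,\qquad\lambda_{B_l}=l^\gamma(u_{(l)}-u_{(l+1)})\quad(1\le l<s),\qquad\lambda_{[s]}=1-y-\widehat N(u).
$$
Put $\psi_A(u,y)=\sum_B\lambda_B\,\ell(A,B)$, and let the link return a report of largest weight.

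The function $F_A(B)=|B|^\gamma(S(A,B)-S(A,[s]))$ vanishes at $\emptyset$ and at $[s]$. It is identically zero for $A=\emptyset$. For other $A$ it is the function in the hypothesis minus a nonnegative multiple of $|B|^\gamma$, so it is supermodular. Thus
$$
\psi_A(u,y)=\ell(A,[s])+y\big(\ell(A,\emptyset)-\ell(A,[s])\big)-\widehat F_A(u)
$$
is convex and piecewise linear.

Every point mass occurs as some $\lambda$. For $\emptyset$ take $(u,y)=(0,1)$. For $B\neq\emptyset$ take $y=0$ and $u=|B|^{-\gamma}(\mathbf 1_B-\frac{|B|}s\mathbf 1)$. The minimum surrogate risk is therefore the Bayes risk, and the surrogate regret is the $\lambda$-average of the regrets of the reports. The linked report has weight at least $1/(s+1)$. This proves the regret bound, and calibration follows because there are finitely many reports. ∎

**Proposition 3.2.** *Suppose $x\mapsto M(1,e^x)$ and $x\mapsto M(e^x,1)$ are strictly increasing and strictly convex. Then $\mathrm{CCdim}\ge s$. This applies to $M_{q,b}$ whenever $0\le q<\infty$.*

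*Proof.* For $k,l\in[s]$ let $T(k,l)=S([k],[l])$. This equals $M(1,l/k)$ for $l\le k$ and $M(k/l,1)$ for $l\ge k$. As a function of $\log l$, it increases strictly up to $\log k$, decreases strictly afterwards, and is strictly convex on each side.

Call a probability vector $w$ on $[s]$ *balanced* if $f(l)=\sum_kw_kT(k,l)$ attains its minimum over $[s]$ at every point of $\operatorname{supp}w$. Such a vector exists: it is a symmetric equilibrium of the symmetric game in which playing $l$ against $k$ pays $-T(k,l)$ [16].

Every balanced vector has full support. Indeed, at a point below or above the whole support, monotonicity would make $f$ smaller than its minimum. At a point between consecutive support points, strict convexity would do the same. Hence $T^{\mathsf T}w=V\mathbf 1$ for some $V>0$.

The matrix $T$ is nonsingular. Otherwise, move $w$ along a nonzero vector of $\ker T^{\mathsf T}$ until a coordinate first vanishes. The resulting $w'\ge0$ still satisfies $T^{\mathsf T}w'=V\mathbf 1$. After normalisation it is balanced without full support, a contradiction.

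Now give mass $w_k$ to the outcome $[k]$ and mass $V$ to $\emptyset$. Against each supported outcome, $[l]$ is a best report of size $l$. So $\emptyset,[1],\dots,[s]$ are all optimal. On the support, their columns form the nonsingular matrix $\operatorname{diag}(1,T)$, and (2) gives the bound.

For $M_{q,b}$ with $0\le q<\infty$, the logarithms of the two functions in the hypothesis are convex with positive derivative, so the hypothesis holds. ∎

**Theorem 3.3.** *Let $M$ be a convex mean, strictly increasing in each variable on $(0,\infty)^2$. Then its loss has $\mathrm{CCdim}=s$ for every $s\ge1$. In particular, $\mathrm{CCdim}(L_s^{q,b})=s$ for $1\le q<\infty$ and all $b$. The same value holds at $q=0$.*

*Proof.* A strictly increasing convex function of $e^x$ is strictly convex in $x$. So Proposition 3.2 gives all the lower bounds.

For convex $M$, apply Proposition 3.1 with $\gamma=1$ and $c=0$. Fix $A\ne\emptyset$ and put $\varphi_t=\varphi(t/|A|)$, so that $|B|S(A,B)=|A\cap B|\varphi_{|B|}$. With $m=|C|$, the difference between the two sides of the supermodular inequality is
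$$
|A\cap C|(\varphi_{m+2}-2\varphi_{m+1}+\varphi_m)+|A\cap\{i,j\}|(\varphi_{m+2}-\varphi_{m+1})\ \ge\ 0 .
$$
At $q=0$ take $\gamma=1/(1+b)$ and $c=0$. Then $|B|^\gamma S(A,B)=|A\cap B|\,|A|^{\gamma-1}$ is additive in $B$. ∎

## 4. The threshold

In this section $q<1$ is real and nonzero. Put
$$
\omega=M(0,1),\qquad\theta=\theta(r)=\frac1{1+br^q}.
$$
Then $\omega=0$ for $q<0$, and $0<\omega<1$ for $q>0$. The function $\theta$ maps $(0,\infty)$ monotonically onto $(0,1)$.

A *profile* is a function
$$
f(\tau)=\big(x+c(\tau-1)\big)\frac{\varphi(r\tau)}{\tau},\qquad r>0,\quad0\le x\le\min(1,1/r),\quad0\le c\le1 .
$$
It describes a report that has precision $x$ and is $r$ times as large as the outcome. The report is enlarged by the factor $\tau$, using labels that are correct with probability $c$.

From $r\varphi'=(1-\theta)\varphi$ and $r\theta'=-q\theta(1-\theta)$ we obtain, with $\varphi$ and $\theta$ evaluated at $r$,
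$$
f(1)=x\varphi,\qquad f'(1)=(c-\theta x)\varphi,\qquad f''(1)=\theta\big(x(1+q+(1-q)\theta)-2c\big)\varphi. \tag{3}
$$

A *certificate* for $(q,b)$ is a pair $\mu\in\mathbb R$, $\nu>0$ such that
$$
f''(1)+\mu f'(1)+\nu(\omega-f(1))\ge0\quad\text{for every profile }f. \tag{4}
$$
The report $[s]$ scores at least $\omega$ against every nonempty outcome. A certificate therefore says that a nondegenerate local maximum of an average of profiles is beaten by $[s]$.

**Lemma 4.1.** *Let $(\alpha,\mu,\nu)\ne0$ with $\alpha,\nu\ge0$. If $\alpha f''(1)+\mu f'(1)+\nu(\omega-f(1))\ge0$ for every profile, then $q$, $\alpha$ and $\nu$ are all positive. In particular, no certificate exists for $q<0$.*

*Proof.* The profiles with $(x,c)=(0,1)$, and those with $c=0$, give respectively
$$
(\mu-2\alpha\theta)\varphi+\nu\omega\ge0,\qquad x\varphi\big(\alpha\theta(1+q+(1-q)\theta)-\mu\theta-\nu\big)+\nu\omega\ge0 .
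$$
Suppose $\nu\omega=0$. The first inequality gives $\mu\ge2\alpha$ as $\theta\to1$. The second gives
$$
-\alpha(1-q)\theta(1-\theta)\ge(\mu-2\alpha)\theta+\nu .
$$
This forces $\alpha=\mu=\nu=0$, which is excluded. So $\nu>0$ and $q>0$.

Suppose $\alpha=0$. Since $\varphi(r)\to\infty$ as $r\to\infty$, the first inequality gives $\mu\ge0$. The second then fails at $r=x=1$, because $\omega<1$. ∎

**Proposition 4.2.** *For $0<q<1$, the weights $b$ that admit a certificate form a closed ray $[b^*(q),\infty)$, and*
$$
1<\frac2{(1+q)q^q}\le b^*(q)\le\frac{2^q}q .
$$
*The middle inequality is an equality for $q\le\sqrt2-1$. For $b\ge2^q/q$, the pair $(2q,\,q(1-q))$ is a certificate.*

*Proof.* We have $\varphi=\omega(b\theta)^{-1/q}$ and $\varphi/r=\omega(1-\theta)^{-1/q}$. Put $y=x\varphi/\omega$ and $z=c\varphi/\omega$. Then (4) becomes
$$
z(\mu-2\theta)+y\big((1+q-\mu)\theta+(1-q)\theta^2-\nu\big)+\nu\ge0 \tag{5}
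$$
on the domain
$$
0<\theta<1,\qquad0\le y,z\le(b\theta)^{-1/q},\qquad y\le(1-\theta)^{-1/q}.
$$
This domain shrinks as $b$ grows, so a certificate remains valid for all larger $b$.

*Lower bound.* Take $z=0$ and $y=(1-\theta)^{-1/q}$, which is allowed for small $\theta$. The first-order term of (5) as $\theta\to0$ gives $1+q-\mu\ge\nu/q$. Next take $y=0$, $\theta=(1+q)/2$ and $z=(b\theta)^{-1/q}$. This gives $z(1+q-\mu)\le\nu$. Hence $z\le q$, which is $b\ge2/((1+q)q^q)$.

*Upper bounds.* Consider pairs with $\nu>0$ and $\mu=1+q-\nu/q\ge2q$. The coefficient of $y$ in (5) is then at least $-\nu(1-\theta/q)$.

For $\theta\le q$, the term in $z$ is nonnegative, and $y(1-\theta/q)\le1$ by Bernoulli's inequality. So (5) holds. For $\theta\ge q$, the term in $y$ is nonnegative, and it suffices that
$$
(2\theta-\mu)\theta^{-1/q}\le\nu b^{1/q}. \tag{6}
$$

For $(\mu,\nu)=(2q,q(1-q))$, the left side of (6) is $2(1-q/\theta)\theta^{1-1/q}\le2(1-q)q^{1-1/q}$. So $b\ge2^q/q$ suffices.

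For $q\le\sqrt2-1$ we may instead take $(\mu,\nu)=(1-q^2,\,q^2(1+q))$. The left side of (6) is then largest at $\theta=(1+q)/2$, where (6) reads $b\ge2/((1+q)q^q)$.

*Closedness.* Take certificates $(\mu_n,\nu_n)$ at weights $b_n\downarrow b^*(q)$. Normalise the vectors $(1,\mu_n,\nu_n)$ to unit length and pass to a convergent subsequence. The limit $(\alpha,\mu,\nu)$ satisfies the hypothesis of Lemma 4.1 at $b^*(q)$. So $(\mu/\alpha,\nu/\alpha)$ is a certificate there. ∎

Call a profile *interior* if $r$ is rational, $0<x<\min(1,1/r)$ and $0<c<1$.

**Proposition 4.3.** *If $(q,b)$ has no certificate, then some finite convex combination $f$ of interior profiles satisfies*
$$
f'(1)=0,\qquad f''(1)<0,\qquad f(1)>\omega .
$$
*It can be chosen to give positive weight to two profiles with different values of $r$.*

*Proof.* Consider the positive combinations of the vectors $(f''(1),f'(1),\omega-f(1))$ of interior profiles. Suppose this convex cone misses $(-\infty,0)\times\{0\}\times(-\infty,0)$. Separation gives $(\alpha,\mu,\nu)\ne0$ with $\alpha,\nu\ge0$ that satisfies the inequality of Lemma 4.1 for interior profiles, and by continuity for all profiles. The lemma then yields a certificate, a contradiction.

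So the two sets meet, and normalising the weights gives $f$. By (3), at each rational $r$ there are interior profiles whose derivative at 1 has either sign. Mix in a small amount of two profiles with different $r$, in proportions that cancel their derivatives. ∎

## 5. The quadratic side

**Theorem 5.1.** *Suppose $-\infty<q<0$, or suppose $0<q<1$, $1/q\notin\mathbb N$ and $b<b^*(q)$. Then $\mathrm{CCdim}(L_s^{q,b})=\Theta(s^2)$.*

Proposition 4.3 supplies ties at one report size, with a score that falls off at nearby sizes. We cancel that fall exactly, by making a new group of labels worth including at each successive size.

*Proof.* The upper bound follows from Proposition 2.2. For the lower bound, note that no certificate exists. Take $f$ from Proposition 4.3, with weights $\pi_a>0$, parameters $(r_a,x_a,c_a)$ and $r_1\ne r_2$. Put $V=f(1)$.

*Step 1: constants independent of $s$.* Define the strictly increasing functions
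$$
H_0(\tau)=\sum_a\pi_ax_a\varphi(r_a\tau),\qquad H_1(\tau)=\sum_a\pi_ac_a\varphi(r_a\tau).
$$
Then $\tau f(\tau)=H_0(\tau)+(\tau-1)H_1(\tau)$. Hence $H_0(1)=V$, and $f'(1)=0$ gives $H_1(1)=V-H_0'(1)<V$.

Put $u(\tau)=\pi_1\varphi(r_1\tau)$ and $\rho(\tau)=\pi_2\varphi(r_2\tau)/u(\tau)$. The quantity $\tau\rho'/\rho=\theta(r_1\tau)-\theta(r_2\tau)$ never vanishes. After exchanging the indices 1 and 2 if necessary, $\rho'>0$ on $(0,\infty)$. Define the smooth function $\Psi$ by
$$
\Psi(\rho(\tau))=\frac{\tau(V-f(\tau))}{u(\tau)}.
$$
At $\rho(1)$ we have $\Psi=\Psi'=0$ and $\Psi''>0$. Fix $\delta\in(0,1)$ such that $H_0>H_1$ and $\Psi''\circ\rho>0$ on $I=[1-\delta,1+\delta]$. Let $D=\max_I(\Psi'\circ\rho)'$, and fix an integer
$$
g\ge\max\{D/(1-c_2),\ D\rho(1+\delta)/c_1\}.
$$

Next choose a rational $\sigma\in(0,\delta)$ and $\zeta\in(0,\min_ac_a)$ so small that, for all $a$,
$$
x_a':=\frac{x_a-\sigma c_a}{1-\sigma}\in(0,1),\qquad x_a+2\sigma<\frac1{r_a},\qquad\frac{H_0(1-\delta)}{1-\sigma}<V, \tag{7}
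$$
and
$$
\sup_{\tau\ge1+\delta}\ \sum_a\pi_aM\Big(\frac{x_a+2\sigma}\tau+\zeta,\ \min\{1,\ r_a(x_a+2\sigma+\zeta\tau)\}\Big)<V. \tag{8}
$$
To see that (8) can be arranged, use $\omega<V$ to fix $\tau_1>1+\delta$ with $\sum_a\pi_aM(x_a/\tau_1,1)<V$. This handles all $\tau\ge\tau_1$ once $\sigma$ and $\zeta$ are small. On $[1+\delta,\tau_1]$, as $\sigma,\zeta\to0$, the sum converges uniformly to $\sum_a\pi_aM(x_a/\tau,r_ax_a)$. This limit is strictly below $\sum_a\pi_aM(x_a,r_ax_a)=V$.

*Step 2: supporting lines.* Given large $s$, choose $n=\Theta(s)$ such that $\sigma n$ and all $k_a=n/r_a$ are integers, and
$$
s\ge2n+\max_ak_a/\zeta .
$$
Put $m=\lfloor\sigma n/(2g)\rfloor$ and $\rho_i=\rho(1+i/n)$ for $0\le i\le m$.

To obtain full support we will add mass $\varepsilon$ to every outcome. This adds the same amount $\varepsilon e(t)$ to each $h_j(t)$, where $e(t)=\sum_{A\ni1}\varphi(t/|A|)$. For integers $t\in nI$ put
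$$
\Phi(t)=n\Psi(\rho(t/n))-\varepsilon\,\frac{t\,(e(t)-e(n))}{u(t/n)} .
$$
Let $E_i$ be the affine function of slope $n\Psi'(\rho_i)$ with $E_i(\rho_i)=\Phi(n+i)$. In particular $E_0=0$.

At $\varepsilon=0$ these are tangents to the strictly convex function $n\Psi$ on $\rho(I)$. So for all small $\varepsilon>0$,
$$
E_i(\rho(t/n))\le\Phi(t)\quad\text{for integers }t\in nI,\text{ with equality only at }t=n+i. \tag{9}
$$
For $i\ge1$, the difference $E_i-E_{i-1}$ is therefore negative at $\rho_{i-1}$ and positive at $\rho_i$. Thus
$$
E_i(y)-E_{i-1}(y)=d_i(y-y_i),\qquad0<d_i\le D,\qquad\rho_{i-1}<y_i<\rho_i .
$$

*Step 3: the witness.* Partition $[s]$ into $T$, $W$ and $Z$, with $|T|=(1-\sigma)n$ and $|W|=2\sigma n$. Inside $W$ choose disjoint sets $G_1,\dots,G_m$ of size $g$, and let $G$ be the rest of $W$. Then $|G|\ge3\sigma n/2$.

For each $a$, prescribe inclusion probabilities as follows.

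- A label of $T$ has probability $x_a'$.
- A label of $W$ has probability $c_a$, with two exceptions. A label of $G_i$ has probability $c_1-d_iy_i/g$ when $a=1$, and $c_2+d_i/g$ when $a=2$.
- The labels of $Z$ have the common probability that makes the total equal to $k_a$.

The probabilities on $T\cup W$ lie in $[0,1]$ and sum to at most $(x_a+2\sigma)n<k_a$. The common probability on $Z$ therefore lies in $[0,\zeta]$. A vector in $[0,1]^s$ with integer sum $k$ is a convex combination of indicators of $k$-sets. So some distribution $p^{(a)}$ on the $k_a$-sets has these inclusion probabilities. Let $p$ be $\sum_a\pi_ap^{(a)}$ with mass $\varepsilon$ added to every outcome.

Write $\tau=t/n$. Then
$$
h_j(t)-\varepsilon e(t)=
\begin{cases}
H_1(\tau)+\dfrac{H_0(\tau)-H_1(\tau)}{1-\sigma},&j\in T,\\[6pt]
H_1(\tau)+\dfrac{d_i}g\,u(\tau)(\rho(\tau)-y_i),&j\in G_i,\\[6pt]
H_1(\tau),&j\in G.
\end{cases} \tag{10}
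$$
For $j\in Z$ the left side is at most $H_1(\tau)$, since $\zeta<\min_ac_a$.

*Step 4: the optimal reports.* Let $|B|=t$ with $\tau\in I$. We bound the sum in (1) by counting every positive excess over $H_1$ in (10):
$$
tS_p(B)\le\varepsilon te(t)+tf(\tau)+u(\tau)\sum_{i=1}^md_i(\rho(\tau)-y_i)_+ .
$$
The $y_i$ increase, so the last sum telescopes to $E_i(\rho(\tau))$ for some $i\ge0$. By (9) it is at most $\Phi(t)$. Substituting the definition of $\Phi$ gives
$$
S_p(B)\le V+\varepsilon e(n).
$$
Equality holds whenever $t=n+i$ and $B$ consists of $T\cup G_1\cup\dots\cup G_i$ together with labels of $G$. The number of labels needed from $G$ is $\sigma n+i-gi$. It lies in $[\sigma n/2,\sigma n]$, and so strictly between 0 and $|G|$.

If $0<\tau<1-\delta$, then $\rho(\tau)<y_i$ for all $i$. By (10) and (7), every label satisfies
$$
h_j(t)-\varepsilon e(t)\le\max\{H_1(1),\ H_0(1-\delta)/(1-\sigma)\}<V .
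$$

If $\tau>1+\delta$, let $X_a$ be the mean of $|A\cap B|$ under $p^{(a)}$. Then $X_a\le\min\{k_a,\ (x_a+2\sigma)n+\zeta t\}$. At fixed cardinalities the score is linear in $|A\cap B|$, so its mean is $M(X_a/t,X_a/k_a)$. Hence $S_p(B)-\varepsilon e(t)$ is at most the supremum in (8).

The last two bounds are below $V$ and do not depend on $\varepsilon$. The empty report scores $\varepsilon$. So for small $\varepsilon$ the maximum score is $V+\varepsilon e(n)$. Lemma 2.3, with $\Lambda=\{n,\dots,n+m\}$, now gives
$$
\mathrm{CCdim}(L_s^{q,b})\ge(3\sigma n/2-1)(m+1)=\Omega(s^2).\qquad∎
$$

The minimum is not differentiable, but it has a direct witness.

**Theorem 5.2.** *For $s\ge4$ and $n=\lfloor s/4\rfloor$, $\mathrm{CCdim}(L_s^{-\infty,b})\ge n(s-2n-1)$.*

*Proof.* Here $\varphi(r)=\min(1,r)$. Partition $[s]$ into $T$, $Z$ and $G$, with $|T|=|Z|=n$.

Under the unit mass at $[s]$, every label has $h_j(t)=t/s$. Add a small uniform mass to every outcome. This gives a full-support measure $p^0$ whose common function $h_j=e$ has $te(t)$ convex on $\{0,\dots,2n\}$.

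Put $z(t)=t/2-\varepsilon te(t)$ for $0\le t\le2n$, and $z(t)=z(2n)$ for $t>2n$. For small $\varepsilon>0$ this sequence is concave and nondecreasing, with $z(0)=0$ and $z\le n$. Consequently
$$
z(t)=\sum_{k=1}^{2n}z_k\min(1,t/k),\qquad z_k=k\big(2z(k)-z(k-1)-z(k+1)\big)\ge0 .
$$

Form $p$ from $\varepsilon p^0$ by adding a unit mass at each singleton of $T\cup G$. For each $k\le2n$, also add the uniform measure on the $k$-subsets of $T\cup Z$ that gives each label of $T\cup Z$ inclusion mass $z_k/n$.

Then $h_j(t)-\varepsilon e(t)$ equals $1+z(t)/n$ on $T$, equals $1$ on $G$, and equals $z(t)/n\le1$ on $Z$. For small $\varepsilon$, every report of size $t\ge1$ satisfies
$$
tS_p(B)\le\varepsilon te(t)+t+z(t)\le3t/2 .
$$
Equality holds if $T\subseteq B\subseteq T\cup G$ and $t\le2n$. The empty report scores $O(\varepsilon)$. Apply Lemma 2.3 with $\Lambda=\{n+1,\dots,2n\}$. ∎

## 6. The near-linear side

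In this section $0<q<1$ and $b\ge b^*(q)$, and $(\mu,\nu)$ is a certificate.

**Interpolating between reports.** Fix a nonempty outcome $A$ of size $k$, a set $C$ of size $m$, and distinct $i,j\notin C$. Put $c=|A\cap\{i,j\}|/2$, and for positive $t\in[m,m+2]$ define
$$
X(t)=|A\cap C|+c(t-m),\qquad f_A(t)=X(t)\,\varphi(t/k)/t .
$$
Then $f_A(m+2)=S(A,C\cup\{i,j\})$, and $f_A(m+1)$ is the average of the scores of $C\cup\{i\}$ and $C\cup\{j\}$. If $m\ge1$, then $f_A(m)=S(A,C)$. If $m=0$, then $f_A(t)=c\varphi(t/k)$ is nondecreasing and extends continuously to 0.

Since $0\le X(t)\le\min(t,k)$, the function $\tau\mapsto f_A(t\tau)$ agrees near 1 with the profile with parameters $(t/k,\,X(t)/t,\,c)$. So (4) gives
$$
t^2f_A''(t)+\mu tf_A'(t)+\nu(\omega-f_A(t))\ge0\qquad(m<t<m+2). \tag{11}
$$

**Theorem 6.1.** *If $b\ge2^q/q$, then $\mathrm{CCdim}(L_s^{q,b})=s$ for every $s\ge1$.*

*Proof.* For the certificate $(2q,q(1-q))$, inequality (11) says that $t^q(f_A(t)-\omega)$ is convex. Midpoint convexity on $[m,m+2]$ is the supermodular inequality for $B\mapsto|B|^q(S(A,B)-\omega)$. Since $\omega\le S(A,[s])$, Proposition 3.1 gives the upper bound. Proposition 3.2 gives the lower bound. ∎

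A general certificate gives a gap in place of supermodularity.

**Lemma 6.2.** *There is $\kappa=\kappa(q,b)>0$ with the following property. If $B$ is optimal at a distribution $p$, and $j\in B$ and $i\notin B$, then $h_j(|B|)-h_i(|B|)\ge\kappa s^{-2}$.*

*Proof.* Put $l=|B|$, $V=S_p(B)$ and $w=1-p_\emptyset$. Since $p_\emptyset\le V\le w$, we have $w\ge1/2$. Comparison with the report $[s]$, and concavity of $M(\cdot,1)$, give
$$
V\ge wM(1/s,1)\ge w\omega+\frac{1-\omega}{2s}.
$$

Take $C=B\setminus\{j\}$, and set $y=\sum_{A\ne\emptyset}p_Af_A-V$ on $[l-1,l+1]$. Optimality of $B$ gives $y\le0$ at both endpoints; when $l=1$, use $y(0)\le y(1)\le0$. Write $\mathcal Dy=t^2y''+\mu ty'-\nu y$. By (11),
$$
\mathcal Dy\ge\nu(V-w\omega)\ge\frac{\nu(1-\omega)}{2s}.
$$

Let $Q=8+4|\mu|+\nu$. The function $\chi(t)=1-(t-l)^2$ vanishes at the endpoints, and $\mathcal D\chi\ge-Ql^2$ because $t\le2l$. Put $\eta=\nu(1-\omega)/(4Qsl^2)$. Then $\mathcal D(y+\eta\chi)>0$, so $y+\eta\chi$ has no positive interior maximum. It follows that $y(l)\le-\eta$.

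By (1), $-y(l)=(h_j(l)-h_i(l))/(2l)$. So we may take $\kappa=\nu(1-\omega)/(2Q)$. ∎

**Theorem 6.3.** *If $b\ge b^*(q)$, then $\mathrm{CCdim}(L_s^{q,b})=O(s\log^2s)$.*

*Proof.* Put $\Gamma=\kappa s^{-2}$.

*Step 1: approximating the $h_j$.* Fix $l\in[s]$. The function $k\mapsto\varphi(l/k)$ extends holomorphically to $\operatorname{Re}k>0$, because $1+bl^qk^{-q}$ has positive real part there. Its modulus is at most $\max(1,l/|k|)$.

For an integer $a\ge0$ put $k_0=3\cdot2^{a-1}$. On the disc $|k-k_0|\le2k_0/3$ the modulus is at most $2s$. The block $[2^a,2^{a+1})$ lies in the concentric disc of half the radius. By Cauchy's estimates, the first $d$ Taylor terms at $k_0$ have error at most $4s\,2^{-d}$ on that block.

Use $d=O(\log s)$ terms on each of the $O(\log s)$ blocks. We obtain $m=O(\log^2s)$ functions $\chi_1,\dots,\chi_m:[s]\to[-1,1]$ and coefficients $w_a(l)$ such that
$$
\Big|\varphi(l/k)-\sum_{a=1}^m\chi_a(k)w_a(l)\Big|\le\Gamma/8\qquad(k,l\in[s]).
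$$

Let $z(A)=(\mathbf 1[j\in A]\chi_a(|A|))_{j,a}$, with $z(\emptyset)=0$. For $u\in\mathbb R^{sm}$ put $\tilde h_j(l;u)=\sum_au_{j,a}w_a(l)$. At $\bar u=\mathbb E_pz(A)$, each $\tilde h_j(l;\bar u)$ is within $\Gamma/8$ of $h_j(l)$.

*Step 2: candidates.* The *margins* of $B$ at $u$ are the numbers $\tilde h_j(|B|;u)-\tilde h_i(|B|;u)$ for $j\in B$ and $i\notin B$. Call $B$ a *candidate* at $u$ if all its margins are at least $\Gamma/2$. The reports $\emptyset$ and $[s]$ are always candidates. By Lemma 6.2, all margins of an optimal report at $\bar u$ are at least $3\Gamma/4$.

Fix a smooth $\xi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[\Gamma/2,\infty)$. Let $\xi_B(u)$ be the product of the values of $\xi$ at the margins of $B$, and define
$$
Y_l(A,u)=\sum_{|B|=l}\xi_B(u)S(A,B)\qquad(0\le l\le s).
$$
At most one report of each size has all its margins positive. So $Y_l$ is smooth in $u$, takes values in $[0,1]$, and equals $S(A,B)$ whenever $B$ is a candidate of size $l$ at $u$.

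*Step 3: the surrogate.* On $\mathcal C=[-1,1]^{sm}\times[0,1]^{s+1}$ put
$$
\psi_A(u,v)=\|u-z(A)\|^2+\varepsilon\|v-Y(A,u)\|^2 .
$$
The link returns a candidate $B$ at $u$ with the largest $v_{|B|}$.

The second derivative of $\psi_A$ in the direction $(u',v')$ is
$$
2\|u'\|^2+2\varepsilon\|v'-DY[u']\|^2-2\varepsilon\langle v-Y,\,D^2Y[u',u']\rangle .
$$
On the compact set $\mathcal C$ the last term is $O(\varepsilon)\|u'\|^2$. So every $\psi_A$ is convex for small $\varepsilon$.

*Step 4: calibration.* Let $(u^*,v^*)$ minimise $p^{\mathsf T}\psi$. Minimising in $v$ gives $v^*=\mathbb E_pY(A,u^*)$. Comparison with $(\bar u,v^*)$ gives $\|u^*-\bar u\|^2\le\varepsilon(s+1)$. Hence, for $\varepsilon$ small independently of $p$, every optimal report is a candidate throughout a neighbourhood of $u^*$.

For any candidate $B$ at $u$,
$$
|v_{|B|}-S_p(B)|\le\|v-\mathbb E_pY(A,u)\|,
$$
and the right side tends to 0 as $(u,v)\to(u^*,v^*)$. So the link returns an optimal report on a neighbourhood of every minimiser. Compactness of $\mathcal C$ and continuity of $\psi$ give calibration. The dimension is $sm+s+1$. ∎

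## 7. The whole scale

The table in Section 1 is now proved. The exact values are Theorems 3.3 and 6.1. The lower bound $s$ is Proposition 3.2, and the quadratic lower bounds are Theorems 5.1 and 5.2. The remaining upper bounds are Proposition 2.2 and Theorem 6.3. Since $b^*(q)>1$, the order is determined at every exponent when the weights are equal.

**Corollary 7.1.** *For $q\in[-\infty,\infty)$, the dimension $\mathrm{CCdim}(L_s^{q,1})$ is $\Theta(s)$ if $q\in\{0\}\cup\{\frac12,\frac13,\dots\}\cup[1,\infty)$, and $\Theta(s^2)$ otherwise.*

The asymmetry that [1] observed in a lower bound at three labels also occurs, on this larger scale, in the order of the dimension itself.

**Corollary 7.2.** *The matrix $L=L_s^{2/3,\,3}$ has $\mathrm{CCdim}(L)=s$ and $\mathrm{CCdim}(L^{\mathsf T})=\Theta(s^2)$.*

*Proof.* Since $3>\frac32\cdot2^{2/3}$, Theorem 6.1 applies to $L$. The identity $M_{q,1/b}(x,y)=M_{q,b}(y,x)$ gives $L^{\mathsf T}=L_s^{2/3,\,1/3}$, to which Theorem 5.1 applies. ∎

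## 8. The frontier

**Question 8.1.** Is the dimension $O(s)$ for all $b\ge b^*(q)$?

The factor $\log^2s$ remains only for generic $q\in(0,1)$ with $b^*(q)\le b<2^q/q$. It comes from the approximation in Step 1 of Theorem 6.3.

**Question 8.2.** What is $b^*(q)$ for $\sqrt2-1<q<1$?

It is determined by the linear inequalities (5) in the two unknowns $\mu,\nu$. In this range we have only the bounds of Proposition 4.2.

**Question 8.3.** How does the constant in $\Theta(s^2)$ behave as $q\uparrow1$, or as $b\uparrow b^*(q)$?

Theorem 5.1 does not optimise this constant, and at $F_1$ it does not improve the constant of [2].
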